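# How fast can inertia make the hybrid algorithm for equilibrium and fixed point problems in finite dimensions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the inertial hybrid algorithm of Alansari, Farid and Ali can converge on a given problem in $\mathbb R^m$ when only its inertial parameters may be chosen. The problem is assumed unconstrained and regular: the Bregman function is nondegenerate at the solution, and the iteration maps are differentiable there and contract the Bregman distance to it. For $m\le2$, parameters in $(0,1)$ achieve any prescribed rate. For $m=3$ and every $M$, there is an open set of linear contractions and starting points on which every parameter sequence in $[0,M]$ gives an error of exact order $1/n$. For affine problems with distinct eigenvalues, in any dimension and from almost every starting point, any rate becomes attainable once finitely many parameters may exceed $1$. In both positive cases, finitely many inertial steps already give linear convergence. The positive results are existence theorems, and their parameters depend on the solution.

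**MSC:** 47H09; 47J25; 65K15

**Keywords:** Generalized equilibrium problem; Bregman relatively nonexpansive mapping; Inertial hybrid method; Rate of convergence

## 1 Introduction

Let $Y=\mathbb R^m$, let $G$ be a monotone bifunction and $b$ a skew-symmetric bifunction on $Y$, and let $T:Y\to Y$ be Bregman relatively nonexpansive with respect to a function $g$. We seek a fixed point of $T$ that solves the generalized equilibrium problem (GEP): find $u\in Y$ such that
$$G(u,v)+b(u,v)-b(u,u)\ge0,\quad\forall v\in Y.\tag{1.1}$$

In 1968, Haugazeau [2] introduced the method of projecting the starting point onto an intersection of two half-spaces. In 2003, Nakajo and Takahashi [3] used it for nonexpansive mappings, and Bauschke and Combettes [4] developed it for Bregman distances. Dong et al. [5] added an inertial term in 2018.

In 2022, Alansari, Farid and Ali [1] combined these ideas for GEP(1.1). After its two averaging steps are merged, their algorithm reads
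$$\begin{cases}x_{-1}=x_0,\qquad u_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=S_nu_n:=\mathrm{res}^g_{G,b}\nabla g^*\big(\gamma_n\nabla g(u_n)+(1-\gamma_n)\nabla g(Tu_n)\big),\\ C_n=\{z:D_g(z,z_n)\le D_g(z,u_n)\},\\ Q_n=\{z:\langle\nabla g(x_0)-\nabla g(x_n),z-x_n\rangle\le0\},\\ x_{n+1}=\mathrm{proj}^g_{C_n\cap Q_n}x_0,\end{cases}\tag{1.2}$$
where $\gamma_n=\alpha_n(1-\beta_n)$, $\alpha_n,\beta_n\in[0,1]$ and $\alpha_n\to0$. Their convergence theorem allows every sequence $\{\theta_n\}\subset(0,1)$, and their one-dimensional example converges geometrically. For a recent strong convergence theorem of the same kind, see [6].

The closest work on rates that we know is due to Pang [7] and concerns Haugazeau's method without inertia. Under a linear metric inequality, he obtained the rate $O(1/n)$ for the objective value and $O(n^{-1/2})$ for the iterates. He showed that the first rate is attained for two half-spaces, and gave a lower bound for a broader model when the dimension and the number of constraints are large.

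The freedom left in [1] suggests a different question. *If the problem, the starting point and $\{\gamma_n\}$ are fixed, what is the best rate that a choice of $\{\theta_n\}$ can give?* For regular problems (Assumption 2.1), we prove the following.

1. If $m\le2$, parameters in $(0,1)$ give arbitrarily fast convergence.
2. If $m=3$, it can happen that every sequence in $(0,1)$, or in any prescribed interval $[0,M]$, gives exactly the order $1/n$.
3. For generic affine problems in every dimension, finitely many large parameters restore arbitrarily fast convergence.

We know of no earlier result showing that inertia alone improves the order of convergence of the hybrid method in dimension greater than one.

We rescale the iterates and treat the limit as a control system. Rescaling an algorithm into a dynamical system is the approach of [8]. Lemma 3.2 uses the classical passage from Boole-type maps to circle maps [9, Chapter 6]. Lemma 3.3 uses the idea behind controllability with positive inputs [10], and removes spectral components successively, as in Richardson's iteration.

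## 2 Preliminaries

The function $g:Y\to\mathbb R$ is strictly convex and differentiable, and $g(u)/|u|\to\infty$ as $|u|\to\infty$. Its Bregman distance is
$$D_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle,$$
and $\mathrm{proj}^g_Cx$ minimizes $D_g(\cdot,x)$ over $C$. The bifunctions satisfy Assumptions 2.1 and 2.2 of [1]. Thus the resolvent $R=\mathrm{res}^g_{G,b}$ maps $Y$ to $Y$, and its fixed points are the solutions of (1.1) [1, Lemma 3.1]. The constraint set of [1] is taken to be $Y$, so that $Tu_n$ is always defined.

**Assumption 2.1** The problem is *regular*: there is a point $p=Tp=Rp$ such that

(i) $g$ is $C^2$ near $p$ and $\nabla^2g(p)$ is positive definite;

(ii) $T$ and $R$ are continuous near $p$ and differentiable at $p$;

(iii) for each bounded set there is $\kappa<1$ with $D_g(p,S_nu)\le\kappa D_g(p,u)$ for all $n$ and all $u$ in that set.

We call a regular problem *affine* if $g$ is quadratic and $T,R$ are affine.

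Let $x_0\ne p$. We translate $p$ to $0$, subtract an affine function from $g$, and use the inner product given by $\nabla^2g(p)$. Then $g(x)=\frac12|x|^2+o(|x|^2)$. Multiplying $g,G,b$ by a common positive constant, we make $e=\nabla g(x_0)$ a unit vector. These operations do not change the algorithm.

Let $H=e^\perp$, let $P$ be the orthogonal projection onto $H$, and call $\xi(x)=\langle e,x\rangle$ the *height* of $x$. Put
$$L=R'(0)T'(0),\quad A=I-L,\quad B=PA|_H,$$
$$q(u)=\tfrac12(|u|^2-|Lu|^2)=\langle Au,u\rangle-\tfrac12|Au|^2.$$
By (iii), $\|L\|<1$. Hence $q$ is positive definite, and $\langle By,y\rangle>0$ for $y\in H\setminus\{0\}$. Set
$$w=\frac{A^{-1}e}{\xi(A^{-1}e)},\qquad \rho=\frac{q(w)}{|Aw|}=1-\frac{|Aw|}2\in(0,1).$$
Then $\xi(w)=1$, $Aw=|Aw|e$, and $PA(w+y)=By$ for $y\in H$.

We also write
$$a_n(u)=\nabla g(u)-\nabla g(S_nu),\qquad q_n(u)=D_g(0,u)-D_g(0,S_nu),$$
$$\nu(x)=e-\nabla g(x),\qquad\chi(x)=\langle\nu(x),x\rangle.$$
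In this notation,
$$C_n=\{z:\langle a_n(u_n),z\rangle\le q_n(u_n)\},\qquad Q_n=\{z:\langle\nu(x_n),z\rangle\le\chi(x_n)\},$$
and, as $n\to\infty$ and $u\to0$,
$$a_n(u)=Au+o(|u|),\qquad q_n(u)=q(u)+o(|u|^2).\tag{2.1}$$

A *run* is a finite or infinite sequence generated by (1.2) with $\theta_n\ge0$. Put $\xi_n=\xi(x_n)$ and $\Delta_n=D_g(0,x_0)-D_g(x_n,x_0)$. Step $n\ge1$ is *tangential* if $x_{n+1}\in\partial Q_n$.

**Lemma 2.1** *Every run is well defined. For $n\ge1$ we have $\chi(x_n)>0$ and*
$$D_g(0,x_{n+1})\le\Delta_{n+1}\le\Delta_n\le\xi_n.$$
*All runs lie in one bounded set. For each $M$, $x_n\to0$ uniformly over the runs with parameters in $[0,M]$.*

*Proof* Either $u_n=0$ and $C_n=Y$, or $q_n(u_n)>0$. So $0\in\operatorname{int}C_n$. Since $Q_0=Y$ and $C_n\cap Q_n\subset Q_{n+1}$, also $0\in\operatorname{int}Q_n$. The three point identity gives
$$\Delta_n-\Delta_{n+1}\ge D_g(x_{n+1},x_n),\tag{2.2}$$
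with equality at tangential steps. As $x_0\notin C_0$, we have $x_n\ne x_0$ for $n\ge1$, and hence $\chi(x_n)>0$. The inequalities and boundedness follow from
$$\Delta_n=\xi_n-g(x_n)=\chi(x_n)+D_g(0,x_n).$$

Suppose that $\Delta_n\ge\varepsilon>0$ for arbitrarily long runs with parameters in $[0,M]$. By (2.2), we can choose $k<n$ in these runs with $x_k-x_{k-1}\to0$ and $x_{k+1}-x_k\to0$. Then $D_g(x_{k+1},z_k)\le D_g(x_{k+1},u_k)\to0$. The $z_k$ are bounded by (iii), so $z_k-u_k\to0$. Now (iii) gives $u_k\to0$. Hence $\Delta_k\to0$, a contradiction. □

The point $0$ satisfies both constraints strictly when $n\ge1$ and $u_n\ne0$. Consequently, near $0$ and for $u_n\ne0$, the point $x_{n+1}$ depends continuously on $(x_n,u_n)$.

We use two fixed point theorems. A set-valued self-map of a nonempty compact convex subset of $\mathbb R^m$, with closed graph and nonempty convex values, has a fixed point (Kakutani [11]). A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point (Tychonoff [12]).

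**Lemma 2.2** *Let $N$ be a linear operator on a Euclidean space. Suppose that $h_{j+1}=c-s_jNh_j$ for $j\ge1$, where $\{h_j\}$ is bounded and $0<s_-\le s_j\le s_+$. Then the closed convex hull $\mathcal H$ of $\{h_j\}$ contains a vector $h$ with $h+sNh=c$ for some $s>0$.*

*Proof* For a finite convex combination $h=\sum\mu_jh_j$, define $s$ by $1/s=\sum\mu_j/s_j$. Then
$$c-sNh=\sum(s\mu_j/s_j)h_{j+1}\in\mathcal H.$$
By compactness, $\{c-sNh:s\in[s_-,s_+]\}\cap\mathcal H$ is nonempty for every $h\in\mathcal H$. Kakutani's theorem applies to this set-valued map. □

## 3 Limit system

For $PAu\ne0$, define
$$\Gamma(x,u)=x-\frac{f(x,u)_+}{|PAu|^2}PAu,$$
where
$$f(x,u)=\langle Au,x\rangle-q(u)=\tfrac12|Au|^2+\langle Au,x-u\rangle.$$
The function $f(x,\cdot)$ is a strictly concave quadratic, and $f(x,x)>0$ for $x\neq0$.

**Lemma 3.1** *Consider a sequence of runs, with a time $n$ in each, such that $n\to\infty$ and $x_n,u_n\to0$.*

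(i) *If $|PAu_n|\ge c|u_n|>0$ for a fixed $c$, then step $n$ is eventually tangential.*

(ii) *If $\sigma\to0^+$, $x_n/\sigma\to x$, $u_n/\sigma\to u$ and $PAu\ne0$, then $x_{n+1}/\sigma\to\Gamma(x,u)$.*

*Proof* (i) By Lemma 2.1, $x_{n+1}\to0$, so $\nu(x_{n+1})\to e$. If $x_{n+1}\in\operatorname{int}Q_n$, then $\nu(x_{n+1})$ is a multiple of $a_n(u_n)$. This contradicts (2.1) and the hypothesis.

(ii) On $\partial Q_n$, the functions $D_g(\cdot,x_0)$ and $D_g(\cdot,x_n)$ differ by a constant. By (i), $x_{n+1}$ therefore minimizes $D_g(\cdot,x_n)$ on $C_n\cap\partial Q_n$. Near $0$ this function equals $(\frac12+o(1))|\cdot-x_n|^2$. After rescaling by $\sigma$, the constraints converge to $\xi(z)=\xi(x)$ and $\langle Au,z\rangle\le q(u)$, whose normals are independent. So the rescaled minimizers converge to the Euclidean projection of $x$ onto the limit set, which is $\Gamma(x,u)$. □

The *limit system* starting at $y\in H\setminus\{0\}$ is
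$$y_{-1}=y_0=y,\qquad v_j=y_j+\vartheta_j(y_j-y_{j-1}),\qquad w+y_{j+1}=\Gamma(w+y_j,w+v_j).\tag{3.1}$$
It is defined as long as $v_j\ne0$. A step with $f(w+y_j,w+v_j)>0$ depends smoothly on its data.

**Definition 3.1** Let $\mathcal I$ be an interval with $(0,1)\subset\mathcal I\subset[0,\infty)$, and let $y\in H\setminus\{0\}$.

(i) The point $y$ is *accessible with $\mathcal I$* if there are runs with parameters in $\mathcal I$, and times $n\to\infty$, such that $x_n\to0$ and $x_n/\xi_n\to w+y$.

(ii) The point $y$ is *steerable with $\mathcal I$* if, for some $N$, there is a continuous map $\Theta$ from a neighborhood of $0$ in $H$ into $\mathcal I^N$ such that the parameters $(\vartheta_1,\dots,\vartheta_N)=\Theta(v)$ in (3.1) give $v_0,\dots,v_{N-1}\ne0$ and $v_N=v$.

**Lemma 3.2** *If $m=2$, every $y\in H\setminus\{0\}$ is steerable with $(0,1)$.*

*Proof* Identify $Y$ with $\mathbb C$ so that $H=\mathbb R$. A step with $f>0$ gives $y_{j+1}=\varphi(v_j)$, where
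$$\varphi(v)=v-\frac{|A(w+v)|^2}{2Bv}.$$
Put $\zeta=L1$ and $r=A(w+v)$. Then $|\zeta|<1$, $2Bv=r+\bar r$, and
$$A(w+\varphi(v))=r-\frac{r\bar r}{r+\bar r}(1-\zeta)=\frac{r^2+\zeta r\bar r}{r+\bar r}.$$
The coordinate $\psi=\arg r\pmod\pi$ identifies $H$ with a circle minus the point $\arg(1-\zeta)$. In this coordinate $\varphi$ becomes
$$\psi\mapsto2\psi+\arg(1+\zeta e^{-2i\psi}).$$
This circle map fixes the missing point, and its derivative is
$$2\operatorname{Re}(1+\zeta e^{-2i\psi})^{-1}\ge\frac2{1+|\zeta|}>1.$$
Hence the iterated preimages of $0$ under $\varphi$ are dense in $H$, and $\varphi'$ never vanishes.

Since $y_1=\varphi(y)\ne y$, we can choose a small $\vartheta_1>0$ and $N\ge1$ with $f(w+y_1,w+v_1)>0$ and $\varphi^{N-1}(v_1)=0$. For $\vartheta_2=\dots=\vartheta_N=0$ we get $v_N=0$ and $\partial v_N/\partial\vartheta_1\ne0$. The implicit function theorem lets us replace the zero parameters by small positive ones, and then provides $\Theta$. □

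A vector is *cyclic* for an operator if it lies in no proper invariant subspace.

**Lemma 3.3** *If $B$ has distinct complex eigenvalues, then every cyclic vector of $B$ is steerable with $(0,\infty)$.*

*Proof* (a) *Short steps.* Let $y\in H$ and $h\in H\setminus\{0\}$. The equation $f(w+y,w+y-sh)=0$ has exactly one positive root $s$, and this root is simple. There $y-sh\neq0$, because $f(w+y,w)=\frac12|Aw|^2>0$. For small $|t|$ we can therefore solve
$$f(w+y,w+y-sh)=t|h'|^2,\qquad h'=B(y-sh),$$
smoothly for $s>0$. Put $\Phi_t(y,h)=(y-th',h')$.

Suppose that the current point of (3.1) is $y$ and its last increment is $-t'h$ with $t'>0$. For $t>0$, the positive parameter $\vartheta=s/t'$ then realizes $\Phi_t$. The vector $h'$ depends on $h$ only through $h/|h|$. So, for $y$ in a fixed ball, $\Phi_t$ is defined for $|t|\le t_0$, and $h'$ stays in a compact subset of $H\setminus\{0\}$.

(b) *Approaching $0$.* Start from any $y\ne0$, and let $V$ be the smallest $B$-invariant subspace containing it. Take one step with $\vartheta=0$. This gives the state $(y-tBy,By)$ for some $t>0$. Then consider all states reachable by maps $\Phi_t$, $0<t\le t_0$, within a fixed large open ball centered at $0$.

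We claim that the infimum of the norms of their first components is $0$. Otherwise it is attained at a limit state $(y_*,h_*)$ with $y_*\ne0$. Iterating $\Phi_0$ from this state gives $h_{j+1}=By_*-s_jBh_j$. Lemma 2.2 gives $h$ in the closed convex hull of $\{h_j\}_{j\ge1}$ with $y_*=B^{-1}h+sh$. Then $\langle h,y_*\rangle>0$, so $\langle h_j,y_*\rangle>0$ for some $j\geq1$. Thus $\Phi_t\Phi_0^{j-1}$ decreases $|y_*|$ for small $t>0$. By continuity, we still get below $|y_*|$ from a nearby reachable state, with small positive numbers in place of the zeros. This contradiction proves the claim.

Each reachable state has the form $(\pi(B)y,\varpi(B)y)$. The real polynomials $\pi,\varpi$ start from $(1-t\zeta,\zeta)$ and evolve by
$$\varpi_{\rm new}=\zeta(\pi-s\varpi),\qquad\pi_{\rm new}=\pi-t\varpi_{\rm new}.\tag{3.2}$$
For $\zeta\ne0$ this recursion is invertible, so $(\pi(\zeta),\varpi(\zeta))\ne(0,0)$. Choose reachable states converging to $(0,h_*)$, where $h_*\in V\setminus\{0\}$. We may assume that, for each eigenvalue $\zeta$ of $B$, the normalized pairs $(\pi(\zeta),\varpi(\zeta))$ converge to a nonzero pair $(\pi_\zeta,\varpi_\zeta)$.

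(c) *Removing a spectral component.* Let $U$ be the smallest invariant subspace containing $h_*$, and let $k=\dim U$. Since the eigenvalues are distinct, $V=U\oplus V'$ with $V'$ invariant.

Apply $\Phi_{t_1},\dots,\Phi_{t_{k+1}}$ to $(0,h_*)$, and call the final point $Z(t)\in U$. Then $Z(0)=0$ and
$$\partial_jZ(0)=-c_j(-B)^jh_*,$$
where $c_j>0$ is the product of the first $j$ values of $s$. Hence $Z'(0)$ maps onto $U$.

The eigenvalues of $B$ have positive real parts. Therefore
$$X\det(X+B|_U)=\sum_{j=1}^{k+1}\tau_jX^j$$
has positive coefficients $\tau_j$. By the Cayley–Hamilton theorem, the positive vector $(\tau_j/c_j)_j$ lies in $\ker Z'(0)$. So $Z$ vanishes on a curve $t_j(\varepsilon)=\varepsilon\tau_j/c_j+O(\varepsilon^2)$.

Let $\zeta$ be an eigenvalue of $B$ but not of $B|_U$. Run (3.2) along these steps, starting from $(\pi_\zeta,\varpi_\zeta)$. The final first component is $\pi_\zeta+O(\varepsilon)$. If $\pi_\zeta=0$, it is
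$$-\varepsilon\varpi_\zeta\sum_j\tau_j(-\zeta)^j+O(\varepsilon^2).$$
In both cases it is nonzero for small $\varepsilon>0$. Fix such an $\varepsilon$, and apply the implicit function theorem at a reachable state far along our sequence.

We obtain a finite sequence of steps from $y$, which we call a *stage*, with these properties:

- Its end point $\pi(B)y$ lies in $V'$.
- $\pi(\zeta)\ne0$ for each eigenvalue $\zeta$ of $B$ that is not an eigenvalue of $B|_U$. In particular, the end point generates $V'$.
- The derivative of the end point with respect to the positive parameters of the stage takes values in $V$ and maps onto $V/V'$.

(d) *Concatenation.* Starting from a cyclic vector, successive stages give
$$H=V_1\supsetneq V_2\supsetneq\dots\supsetneq V_{l+1}=\{0\},$$
and end at $y_N=0$. We show by induction that, after stage $i$, the derivative of the current point with respect to all positive parameters used so far maps onto $H/V_{i+1}$.

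The end point of stage $i$ is $\pi(B)y$, where the coefficients of $\pi$ depend smoothly on the starting point $y$ and on the parameters. Its variation is $\pi(B)\dot y+\dot\pi(B)y$, and the second term lies in $V_i$. As $\pi(B)$ is invertible on $H/V_i$, the earlier parameters still map onto $H/V_i$. The new ones supply $V_i/V_{i+1}$. This completes the induction.

With $\vartheta_N=0$, we now have $v_N=0$, and its derivative with respect to the positive parameters maps onto $H$. We finish as in Lemma 3.2. □

**Lemma 3.4** *Let the problem be affine, let $m\ge2$, and let $e$ be cyclic for $L$. Suppose that $\mathcal I\supset(0,\infty)$ and that some $y\ne0$ is accessible with $\mathcal I$. Then*
$$y^\sharp=\frac{1-\rho}{\rho}(w-e)$$
*is cyclic for $B$ and accessible with $\mathcal I$.*

*Proof* The vector $By^\sharp$ is a nonzero multiple of $PAe$. If a $B$-invariant subspace $V$ contains $y^\sharp$, then $\mathbb Re+V$ is $A$-invariant, so $V=H$. Thus $y^\sharp$ is cyclic.

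Here $g=\frac12|\cdot|^2$, $x_0=e$, and $a_n=A_n$ is linear, with $A_n\to A$ and $q_n\to q$. Take the runs that make $y$ accessible, and put $\sigma=\xi_n$. Make one more step, with $\theta_n>0$ so small that $u_n-x_n=o(\sigma)$. In the variable $z=x/\sigma$, the new point tends to $w+y_1$, and the last increment tends to a nonzero vector of $H$.

Let $P_z$ be the orthogonal projection onto $(e-\sigma z)^\perp$, and set
$$\Lambda_\sigma(z)=|P_zAz|^2+K\big(\xi(z)-\tfrac\sigma2|z|^2-1\big)^2.$$
The quadratic $\Lambda_0$ is coercive. Fix $K$ so large that $\xi\ge\frac12$ on the compact set $\mathcal Z=\{\Lambda_0\le|By_1|^2+2\}$.

For $z\in\mathcal Z$ and a unit vector $h\in H$, the equation $f(z,z-sh)=0$ has a unique positive root, which is simple. There $u=z-sh\neq0$ and $s\langle PAu,h\rangle=-\frac12|Au|^2$, so $PAu\ne0$. By compactness and the implicit function theorem, we can therefore solve
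$$\langle A_n(z-sh),z\rangle-q_n(z-sh)=t|h'|^2,\qquad h'=P_zA_n(z-sh),$$
continuously for $s>0$. This is possible for all small $\sigma$, all large $n$, all $0\le t\le t_0$, and all $h\ne0$ whose direction is close to $H$. The vectors $h'$ stay in a compact set avoiding $0$, and their directions are again close to $H$. By Lemma 3.1(i), for $t>0$ a positive inertial parameter realizes the step $(z,h)\mapsto(z-th',h')$ exactly.

Fix a run with small $\sigma$. Let $\mathcal R$ be the compact set of limits of states reachable by such steps within $\mathcal Z$, at times tending to infinity. Taking steps of very small total length shows that $\min_{\mathcal R}\Lambda_\sigma\le|By_1|^2+1$. Hence a minimizer $(z_*,h_*)$ has $z_*\in\operatorname{int}\mathcal Z$. The steps with $A,q$ in place of $A_n,q_n$, including those with $t=0$, preserve $\mathcal R$ as long as they end in $\operatorname{int}\mathcal Z$.

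Write $Az_*=\mu(e-\sigma z_*)+c$, where $c=P_{z_*}Az_*$. Let $B_*$ be the restriction of $P_{z_*}A$ to $(e-\sigma z_*)^\perp$. The steps with $t=0$ give $h_{j+1}=c-s_jB_*h_j$ for $j\ge1$.

Suppose that $c\ne0$. Lemma 2.2 gives $h\ne0$ in the closed convex hull of $\{h_j\}$ with $c=h+sB_*h$. The second term of $\Lambda_\sigma$ has derivative zero along $(e-\sigma z_*)^\perp$. Therefore
$$\begin{aligned}\tfrac12\Lambda_\sigma'(z_*)h&=\langle c,(B_*+\sigma\mu)h\rangle\\&=\langle h,(B_*+\sigma\mu)h\rangle+s\langle B_*h,(B_*+\sigma\mu)h\rangle>0\end{aligned}$$
for small $\sigma$, because $\mu$ is bounded and $\langle B_*h,h\rangle\ge(1-\|L\|)|h|^2$. So $\Lambda_\sigma'(z_*)h_j>0$ for some $j$. A small positive $t$ at the $j$th step then decreases $\Lambda_\sigma$ within $\mathcal R$, which is impossible. Thus $c=0$.

As $\sigma\to0$, it follows that $z_*/\xi(z_*)\to w$ and that $\mu>0$. Put $x_*=\sigma z_*$. At $x=u=x_*$, the two limiting half-spaces have the same outward normal $x_0-x_*$, and the projection of $x_0$ onto their intersection is $x_*-\frac12Ax_*$. By continuity, runs come arbitrarily close to this point at arbitrarily late times. After division by its height, the point tends to
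$$(w-\tfrac12Aw)/\rho=w+y^\sharp.\qquad\square$$

## 4 Main results

Put $\bar r=(1+\rho)/2$.

**Theorem 4.1** *Let Assumption 2.1 hold and let $x_0\ne p$. Suppose that either*

(a) *$m\le2$, or*

(b) *the problem is affine, $e$ is cyclic for $L$, and $B$ has distinct complex eigenvalues.*

*Then there is $n_0$ with the following properties.*

(i) *For every sequence $\varepsilon_n>0$ there are parameters $\theta_n>0$ such that $\theta_n<1$ and $|x_n-p|\le\varepsilon_n$ for all $n\ge n_0$.*

(ii) *There are parameters $\theta_n\ge0$, with $\theta_n=0$ for $n\ge n_0$, such that $|x_n-p|=O(\bar r^{\,n})$.*

*In case* (a), *all the parameters can be taken smaller than $1$.*

*Proof* Let $J=(0,1)$ when proving (i), and $J=[0,1)$ when proving (ii). Put $\mathcal I=J$ in case (a), and $\mathcal I=J\cup[1,\infty)$ in case (b). Fix $r'\in(\rho,\bar r)$, and define the convex cones
$$\mathcal K_\delta=\{t(w+y):t>0,\ y\in H,\ |y|\le\delta\}.$$

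**Step I.** *Reduction to a statement about heights.*

Call $\{\lambda_k\}_{k\ge k_0}$ *gradual* if $\lambda_{k_0}=1$ and, for $k>k_0$,
$$1-\lambda_k\in J,\qquad\lambda_{k-1}-\lambda_k\le1-\bar r.$$
We shall prove the following statement.

(P) There are $k_0$ and $C$ such that, for every gradual sequence, some run with $\theta_0,\dots,\theta_{k_0}\in\mathcal I$ satisfies
$$|x_k|\le C\xi_k,\quad\xi_{k+1}\le\bar r\lambda_k\xi_k\quad(k\ge k_0),\qquad\xi(u_k)=\lambda_k\xi_k\quad(k>k_0).$$

In such a run, for $k>k_0$,
$$\theta_k=(1-\lambda_k)\frac{\xi_k}{\xi_{k-1}-\xi_k}\le(1-\lambda_k)\frac{\bar r\lambda_{k-1}}{1-\bar r\lambda_{k-1}}<1.\tag{4.1}$$
The last inequality holds because $\bar r\lambda_{k-1}(2-\lambda_k)\le\bar r(2-\bar r)<1$. Hence $\theta_k\in J$. By Lemma 2.1, also $|x_{k+1}|\le C'\lambda_k$ with a fixed $C'$.

The choice $\lambda_k=1$ now gives (ii). The gradual sequence
$$\lambda_k=\max\big\{1-(k-k_0)(1-\bar r),\ \min(1-\bar r,\varepsilon_{k+1}/C')\big\}$$
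gives (i), with $n_0$ independent of $\{\varepsilon_n\}$.

**Step II.** *If some $y\neq0$ is both accessible and steerable with $\mathcal I$, then* (P) *holds.*

The map
$$E(r,v)=A(w+v)-\frac{q(w+v)}{r}\,e,\qquad(r,v)\in(0,\infty)\times H,$$
vanishes at $(\rho,0)$. Its derivative there is invertible, since $PE=Bv$ and $\partial_rE$ is a nonzero multiple of $e$. Choose a closed ball $\mathbb B$ about $0$ on which the local inverse $\eta\mapsto(r,v)$ is continuous, with $\rho/2\le r\le r'$ and $v$ in the domain of $\Theta$.

Take the runs that make $y$ accessible, and put $\sigma=\xi_n$ and $k_0=n+N$. Choose $\theta_n\in(0,1)$ with $u_n-x_n=o(\sigma)$, and continue with the parameters $\Theta(v)$. The points $x_{k_0},u_{k_0}$ depend continuously on $v$. By Lemma 3.1, uniformly in $v$,
$$x_{k_0}/\sigma\to w+y_N(v),\qquad u_{k_0}/\sigma\to w+v.$$

Now take any gradual sequence and any $\boldsymbol\eta=(\eta_k)_{k\ge k_0}\in\mathbb B^{\mathbb N}$, and put $(r_k,v_k)=E^{-1}(\eta_k)$. Define $x_{k_0},u_{k_0}$ as above with $v=v_{k_0}$. For $k\ge k_0$, put
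$$\xi_{k+1}=r_k\,\xi(u_k),\qquad u_{k+1}=\lambda_{k+1}\xi_{k+1}(w+v_{k+1}),$$
and let $x_{k+1}$ be the point of height $\xi_{k+1}$ on the segment $[x_k,u_{k+1}]$.

For small $\sigma$, these points lie in a fixed cone $\mathcal K_\delta$, have heights at most $2\sigma$, and satisfy the relations in (P). For $k>k_0$ they also satisfy $u_k=x_k+\theta_k(x_k-x_{k-1})$, with $\theta_k$ given by (4.1). It remains to choose $\boldsymbol\eta$ so that they form a run.

Put
$$E_k(\boldsymbol\eta)=\frac1{\xi(u_k)}\Big(a_k(u_k)-\frac{q_k(u_k)}{\chi(x_{k+1})}\,\nu(x_{k+1})\Big).$$
This is a continuous function of finitely many coordinates of $\boldsymbol\eta$. By (2.1) and $\chi(x_{k+1})=(1+o(1))\xi_{k+1}$, we have
$$E_k(\boldsymbol\eta)=E(r_k,v_k)+o(1)=\eta_k+o(1)$$
along our sequence of runs. The error is uniform in $k$, in $\boldsymbol\eta$, and in the gradual sequence.

Fix one run for which this error is smaller than the radius of $\mathbb B$. Then $\boldsymbol\eta\mapsto(\eta_k-E_k(\boldsymbol\eta))_k$ is a self-map of $\mathbb B^{\mathbb N}$, continuous in the product topology. By Tychonoff's theorem, some $\boldsymbol\eta$ makes every $E_k$ vanish.

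For this choice,
$$C_k=\{z:\langle\nu(x_{k+1}),z-x_{k+1}\rangle\le0\},$$
so $x_{k+1}=\mathrm{proj}^g_{C_k}x_0$. Moreover, as $\sigma$ is small,
$$\langle\nu(x_k),x_{k+1}-x_k\rangle=\xi_{k+1}-\xi_k+o(\xi_k)<0.\tag{4.2}$$
Hence $x_{k+1}\in Q_k$, and $x_{k+1}=\mathrm{proj}^g_{C_k\cap Q_k}x_0$. This proves (P).

**Step III.** *Either* (P) *holds, or some $y\ne0$ is accessible with $J$.*

By (2.1) and the definition of $\rho$, there is $\delta>0$ such that, for large $n$ and small $u$,
$$u,x\in\mathcal K_\delta,\quad\langle a_n(u),x\rangle\le q_n(u)\quad\Longrightarrow\quad\xi(x)\le r'\xi(u).\tag{4.3}$$
All runs in this step have parameters in $J$. They converge uniformly, by Lemma 2.1.

*Case 1: from some fixed time on, every run stays in $\mathcal K_{\delta/2}$.*

We claim that, for large $n$, the inequalities $0<\xi(u_n)\le\xi_n$ imply $u_n\in\mathcal K_\delta$. Otherwise, decrease $\theta_n$ until $u_n=t(w+v)$ with $|v|=\delta$ and $0<t\le\xi_n$. The step is then tangential by Lemma 3.1(i). But (4.3) gives $\xi_{n+1}\le r'\xi_n$, and the computation (4.2) shows that the step is not tangential. This proves the claim.

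Fix a large $k_0$. Choose $\theta_{k_0}>0$ so small that $u_{k_0}\in\mathcal K_\delta$ and $r'\xi(u_{k_0})\le\bar r\xi_{k_0}$. Define the later parameters by (4.1). The claim and (4.3) give (P) by induction.

*Case 2: there are runs with $x_n\notin\mathcal K_{\delta/2}$ at arbitrarily late times.*

For a unit vector $x\in H$, the point $x'=\Gamma(x,x)=x-tBx$ lies in $H$, with $t>0$, and
$$\langle x-x',x'\rangle=t\langle Ax,x'\rangle=tq(x)>0.$$
In particular, $x'\ne0$. At a tangential step,
$$\chi(x_{n+1})-\chi(x_n)=\langle\nabla g(x_n)-\nabla g(x_{n+1}),x_{n+1}\rangle.$$
Lemma 3.1 and compactness therefore give $\delta'>0$ with the following property. If $n$ is large, $\xi_n\le\delta'|x_n|$ and $|u_n-x_n|\le|x_n|/n$, then $\chi(x_{n+1})>\chi(x_n)$ and $x_{n+1}\notin\mathcal K_\delta$.

Continue each of our runs with such small positive parameters while $\xi_n\le\delta'|x_n|$. This cannot go on forever, since $0<\chi(x_n)\to0$. We thus reach arbitrarily late points with $\xi_n>\delta'|x_n|$ and $x_n\notin\mathcal K_{\delta/2}$. A subsequence of $x_n/\xi_n$ converges to $w+y$ with $y\ne0$.

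**Step IV.** *Conclusion.*

By Step III, we may assume that some $y\ne0$ is accessible with $J$, so that $m\ge2$. In case (a), $y$ is steerable by Lemma 3.2. In case (b), $y^\sharp$ is accessible and steerable by Lemmas 3.4 and 3.3. Step II gives (P), and Step I completes the proof. □

The next theorem shows that case (a) does not extend to $m=3$, and that the initial parameters in case (b) admit no bound independent of the problem.

**Theorem 4.2** *Let $m=3$, $g=\frac12|\cdot|^2$, $G=b=0$ and $\alpha_n=0$. For every $M\ge1$ there is a nonempty open set of pairs $(T,x_0)$, with $T$ linear and $\|T\|<1$, with the following property. There are constants $c,C>0$ such that every sequence $\{\theta_n\}\subset[0,M]$ gives*
$$\frac cn\le|x_n|\le\frac Cn,\qquad n\ge1.$$

*Proof* Write $Y=\mathbb R\times\mathbb C$, and put
$$\epsilon=10^{-5}M^{-7},\qquad U(t,\zeta)=(-t,e^{2i\epsilon}\zeta).$$
We show that, for sufficiently small $\eta>0$, all pairs with
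$$\|T-(1-2\eta)U\|<\eta^2,\qquad|x_0-(1,\eta)|<\eta^2$$
have the stated property.

**Step I.** *The limit as $\eta\to0$.*

We have
$$x_1=\tfrac12(x_0+Tx_0)=\eta\big(1,\tfrac12(1+e^{2i\epsilon})\big)+O(\eta^2).$$
So $\Delta_1=O(\eta)$, and $x_n\to0$ as $\eta\to0$, uniformly in $n\ge1$ and in the parameters. The proof of Lemma 3.1 uses only the convergence of the rescaled constraints and objective. It therefore applies to this limit, with $e=(1,0)$, $A=I-U$ and $q=0$.

Write
$$x_j=t_j\big(1,y_j/\sqrt{\sin\epsilon}\big),\qquad v_j=y_j+\theta_j(y_j-y_{j-1}).$$
Since $1-e^{2i\epsilon}=-2ie^{i\epsilon}\sin\epsilon$, the limit system becomes
$$y_{j+1}=y_j-\ell_{j+1}\omega_j,\qquad\omega_j=-ie^{i\epsilon}\frac{v_j}{|v_j|},\qquad\ell_{j+1}=\Big(\langle\omega_j,y_j\rangle+\frac1{|v_j|}\Big)_+.\tag{4.4}$$
Thus $y_{j+1}$ is the projection of $y_j$ onto $\{y:\langle\omega_j,y\rangle\le-1/|v_j|\}$. It follows that $\langle y_{j+1},y_{j+1}-y_j\rangle=\ell_{j+1}/|v_j|\ge0$. As $\theta_{j+1}\ge0$, we get
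$$|y_{j+1}|\ge\frac1{|v_j|},\qquad\langle v_{j+1},y_{j+1}\rangle\ge|y_{j+1}|^2,\qquad|v_{j+1}|\ge|y_{j+1}|.\tag{4.5}$$

**Step II.** *Let $0<r_1\le\epsilon$ and $r_2=9M/(r_1\sin\epsilon)$. Suppose that* (4.4) *holds, with $v_j\ne0$ and $r_1\le|y_j|\le r_2$, for $n-3\le j\le n$. Then $r_1<|y_{n+1}|<r_2$.*

For $j=n-1,n$, (4.5) gives $|v_j|\ge r_1$, so
$$|y_{j+1}|^2=|y_j|^2-\ell_{j+1}^2+\frac{2\ell_{j+1}}{|v_j|}\le|y_j|^2-\frac{\ell_{j+1}^2}2+\frac2{r_1^2}.$$
Since $\langle\omega_n,v_n\rangle=|v_n|\sin\epsilon$, we have $\ell_{n+1}\ge|y_n|\sin\epsilon-M\ell_n$. Hence $|y_{n-1}|\sin\epsilon\le2M(\ell_n+\ell_{n+1})$. Therefore
$$|y_{n+1}|^2\le\Big(1-\frac{\sin^2\epsilon}{16M^2}\Big)|y_{n-1}|^2+\frac4{r_1^2}<r_2^2.$$

For the lower bound, put $k_j=|y_j|/|y_{j-1}|$. Step $j$ does not change the component along $e^{i\epsilon}v_j$. By (4.5), for $n-2\le j\le n$,
$$|y_{j+1}|\ge\frac{\langle y_j,e^{i\epsilon}v_j\rangle}{|v_j|}\ge|y_j|\Big(\frac{|y_j|}{|v_j|}-\epsilon\Big).\tag{4.6}$$
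Together with $|v_j|\le2M|y_j|+M|y_{j-1}|$, this gives
$$k_{j+1}+\epsilon\ge\frac{|y_j|}{|v_j|}\ge\frac{\min(1,k_j)}{3M}.\tag{4.7}$$

Suppose that $|y_{n+1}|\le r_1$. Then $|v_n|\ge1/r_1$ by (4.5). If $|y_n|\ge2\epsilon|v_n|$, then (4.6) would give $|y_{n+1}|\ge2\epsilon^2/r_1\ge2r_1$. So $|y_n|<2\epsilon|v_n|$. Applying (4.7) with $j=n,n-1,n-2$ yields
$$k_n<6M\epsilon,\qquad k_{n-1}<21M^2\epsilon,\qquad k_{n-2}<66M^3\epsilon.$$
Consequently, using $\sin\epsilon\ge\epsilon/2$,
$$|v_n|\le3M|y_{n-1}|\le3Mk_{n-1}k_{n-2}r_2\le\frac{74844\,M^7\epsilon}{r_1}<\frac1{r_1}.$$
This is a contradiction.

**Step III.** *The first iterations.*

Consider any sequence of runs with $\eta\to0$, passing to subsequences as needed. The limit of $y_1$ is the nonzero number $\frac12\sqrt{\sin\epsilon}\,(1+e^{2i\epsilon})$.

If $\theta_1/\eta\to\infty$, then $u_1/\theta_1\to(-1,0)$ and $\langle(I-T)u_1,x_1\rangle/(\theta_1\eta)\to-2$. So eventually $x_1\in C_1$ and $x_2=x_1$.

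If $\theta_1/\eta\to s<\infty$, then $u_1/\eta\to(1-s,y_1/\sqrt{\sin\epsilon})$. By Lemma 3.1, step 1 is tangential, and in the limit
$$y_2=y_1+\ell\,ie^{i\epsilon}y_1/|y_1|,\qquad0\le\ell\le|y_1|+1/|y_1|.$$

In both cases, the limits of $y_2$ and $v_2$ lie on a fixed bounded part of a line at distance $|y_1|\cos\epsilon$ from $0$. The following steps converge to (4.4). By (4.5), all limits of $y_1,\dots,y_5$ and $v_2,\dots,v_5$ lie in one compact subset of $\mathbb C\setminus\{0\}$. Fix $r_1\le\epsilon$ so small that this set lies in $\{r_1<|y|<r_2\}$.

**Step IV.** *For small $\eta$, every run satisfies the following for all $j\ge2$:*
$$\text{step }j-1\text{ is tangential},\quad t_j>0,\quad r_1\le|y_j|\le r_2,\quad|v_j|\ge r_1/2.\tag{4.8}$$

Otherwise, take runs with $\eta\to0$, and let $n+1$ be the first index at which (4.8) fails. By Step III, eventually $n\ge5$. Tangency and the bounds on $y_j$ give $t_j/t_{j-1}\to1$ for $n-3\le j\le n$.

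Pass to a subsequence along which $y_{n-4},\dots,y_n$ and $\theta_{n-3},\dots,\theta_{n+1}$ converge. By Lemma 3.1, step $n$ is eventually tangential, $t_{n+1}/t_n\to1$, and the limits satisfy (4.4) for $n-3\le j\le n$. Step II and (4.5) show that, in the limit, $r_1<|y_{n+1}|<r_2$ and $|v_{n+1}|>r_1$. So (4.8) eventually holds at $n+1$, a contradiction.

**Step V.** *The rate.*

Fix a small $\eta$. By (4.8), the numbers $|x_n|$, $t_n$ and $\Delta_n=\langle x_0,x_n\rangle-\frac12|x_n|^2$ are comparable, and $\Delta_{n+1}\ge\Delta_n/2$, for $n\geq1$. Equality in (2.2) gives
$$\Delta_n-\Delta_{n+1}=\tfrac12|x_{n+1}-x_n|^2\le C\Delta_n^2.$$
Hence $1/\Delta_{n+1}\le1/\Delta_n+2C$, which proves the lower bound.

For the upper bound we argue as in [7]. Since $x_{n+1}\in C_n$, we have $|u_n-Tu_n|\le2|u_n-x_{n+1}|$. Therefore
$$|x_n|\le C\big(|x_n-x_{n-1}|+|x_{n+1}-x_n|\big).$$
By (2.2), $\Delta_{n-1}-\Delta_{n+1}\ge c\Delta_n^2$. Thus $1/\Delta_{n+1}\ge1/\Delta_{n-1}+c'$ for $n\ge2$, and the upper bound follows. □

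## 5 Consequences

Condition (b) of Theorem 4.1 is generic.

**Corollary 5.1** *Let the problem be affine, and let $L$ have distinct complex eigenvalues. Then conclusions* (i) *and* (ii) *of Theorem 4.1 hold for almost every $x_0$.*

*Proof* Here $e=x_0-p$, and almost every vector is cyclic for $L$. By the cofactor formula,
$$\det(\zeta-B)=\langle\operatorname{adj}(\zeta-A)e,e\rangle.$$
Its discriminant is therefore a homogeneous polynomial in the unit vector $e$. It suffices to find one $e$ at which this polynomial is nonzero.

If $A$ has a real eigenvector, take it as $e$. Then $B$ has the remaining eigenvalues of $A$. Otherwise, take $e$ in an invariant plane $W$. Then $B$ has one real eigenvalue on $W\cap H$, together with the distinct nonreal eigenvalues of $A$ on $Y/W$. □

In particular, for almost every pair in Theorem 4.2, all parameters in $[0,M]$ give the order $1/n$, while finitely many larger parameters allow any rate.

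For quadratic minimization, no starting point has to be excluded.

**Corollary 5.2** *Let $g=\frac12|\cdot|^2$, $T=I$, $G=0$ and $b(u,v)=\langle N(u-p),v\rangle$, where $N$ is symmetric and positive definite. Then conclusions* (i) *and* (ii) *of Theorem 4.1 hold for every $x_0\ne p$.*

*Proof* With $p=0$, we have $S_n=L=(I+N)^{-1}$. Every run stays in the smallest $N$-invariant subspace containing $x_0$, so we may assume that $e$ is cyclic. If that subspace is a line, case (a) applies. Otherwise $B$ is symmetric and has the cyclic vector $PAe$. Its eigenvalues are then distinct, and case (b) applies. □

In dimension three, affineness can sometimes be dropped.

**Corollary 5.3** *Let the problem be regular, let $m=3$ and $x_0\ne p$, and suppose that $B$ has no real eigenvalue. Then conclusions* (i) *and* (ii) *of Theorem 4.1 hold.*

*Proof* Every nonzero vector of $H$ is cyclic for $B$, and hence steerable by Lemma 3.3. Steps I–III of Theorem 4.1 do not use affineness. □

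## 6 Numerical example

**Example 6.1** For $p\in Y$ and an antisymmetric matrix $N$, let
$$g(u)=\tfrac23|u|^2,\qquad Tu=\tfrac13(u+2p),$$
$$G(u,v)=\langle u-2p,v-u\rangle,\qquad b(u,v)=\langle u+N(u-p),v\rangle.$$
For $m=1$ and $p=\frac12$, these are the data of [1, Example 6.1]. In every dimension $b$ is skew-symmetric, and
$$Ru-p=4(10I+3N)^{-1}(u-p).$$
So the problem is regular and affine, with $L=\frac43(10I+3N)^{-1}$.

Take first $m=1$ and $\alpha_n=0$. Then $x_{n+1}-p=\frac{17}{30}(u_n-p)$ whenever $u_n\ne p$ lies between $x_n$ and $p$. The parameters
$$\theta_n=\frac{17(1-2^{-n})}{15\cdot2^n-17}\in(0,1),\qquad n\ge1,$$
give $u_n-p=2^{-n}(x_n-p)$ by induction. Hence
$$x_n-p=\Big(\frac{17}{30}\Big)^n2^{-n(n-1)/2}(x_0-p).$$

For $m=2$, Theorem 4.1(a) applies to every $N$ and every $x_0\neq p$.

For $m=3$, write $Nu=\omega\times u$ with $\omega\ne0$, and let $\psi$ be the angle between $\omega$ and $x_0-p$. If $\sin\psi\cos\psi=0$, the run stays on a line or in a plane, and case (a) applies. Otherwise $e$ is cyclic, and the discriminant of $B$ is a positive multiple of $9|\omega|^2\sin^4\psi-400\cos^2\psi$. Case (b) then applies unless $3|\omega|\sin^2\psi=20|\cos\psi|$.

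## 7 Conclusion

On regular problems, the interval $(0,1)$ of [1] permits arbitrarily fast convergence in dimensions one and two. In dimension three, it may permit nothing better than $1/n$. For generic affine problems in any dimension, finitely many larger parameters remove this obstruction.

The fast parameters are constructed from the solution by a fixed point argument, so they do not give a practical tuning rule. We have not settled general nonlinear problems with $m\ge3$, or all the affine problems excluded by Theorem 4.1(b).
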